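# The Price of Shared Tuples: Optimal Error for Vector Select-Join-Aggregate Queries with User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under user-level differential privacy (DP), the error of a Select-Join-Aggregate (SJA) query is measured against $\tau$, the largest contribution of a user in the database. If the query has $d$ outputs and each join tuple belongs to one user, clipping and Gaussian noise give error $O(\tau\sqrt{d\log(1/\delta)}/\varepsilon)$. If tuples are shared between users, as in self-joins, the state-of-the-art mechanism PMSJA loses a further factor of $\log(1/\delta)/\varepsilon$. It was not known how much of this loss is necessary.

We determine the answer up to a constant factor. In the general model, where a tuple may have any number of contributors, the optimal error for $\varepsilon\le1$ and $\delta\ll\varepsilon^4$ is
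$$\Theta\left(\tau\cdot\min\left\{\frac d\varepsilon,\ \frac{\sqrt d\,\log(1/\delta)}{\varepsilon^{3/2}}\right\}\right).$$
In high dimensions, sharing therefore costs exactly the square root of what PMSJA pays. It follows that the truncation used for scalar queries has no low-sensitivity vector analogue. When the number of contributors per tuple is fixed, we attain the $\varepsilon^{-3/2}$ bound in near-linear time, without a solver, sampling, or knowledge of $\tau$.

## 1 Introduction

*User-level differential privacy* hides the presence of a person together with every record that depends on them. In a relational database, one record often depends on several people. A friendship has two endpoints, a sale has a customer and a supplier, and a reply depends on the whole thread above it. A *Select-Join-Aggregate (SJA)* query sums such shared records, and a single user can change the sum arbitrarily. Useful mechanisms therefore have error proportional to the *downward sensitivity*, the largest contribution of a user who is actually present.

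For scalar queries, sharing costs little. A linear program truncates the query to global sensitivity $\tau$ and leaves it unchanged whenever all contributions are at most $\tau$ [6, 12]. For *vector* queries, such as those with GROUP BY, no comparable truncation is known. PMSJA [7] instead solves a quadratically constrained quadratic program (QCQP) whose output has only a local sensitivity bound, and its error grows as $1/\varepsilon^2$. Qiu, Xiao and Yang [14] meet the same obstacle in DP-S4S. They develop a Rényi-DP smooth sensitivity mechanism because the truncated vector still has high global sensitivity, and they sample because the QCQP is expensive.

This paper asks whether the obstacle is inherent. Let $\mathrm{Err}(\tau)$ be the smallest Euclidean error that an $(\varepsilon,\delta)$-DP mechanism can guarantee, with probability $2/3$, on all instances of downward sensitivity at most $\tau$. Write $L=\ln(1/\delta)$.

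**Theorem 1 (Optimal Error).** *There is an absolute constant $\delta_0>0$ such that for all $d\ge1$, $0<\varepsilon\le1$ and $0<\delta\le\delta_0\varepsilon^4$,*
$$\mathrm{Err}(\tau)=\Theta\left(\tau\cdot\min\left\{\frac d\varepsilon,\ \frac{\sqrt d\,L}{\varepsilon^{3/2}}\right\}\right).$$

The first term is achievable with pure DP. Hence approximate DP gives no asymptotic benefit until $d$ exceeds $L^2/\varepsilon$, whereas without sharing it helps once $d$ exceeds $L$.

The lower bound is our main contribution. It applies to every mechanism, whatever its running time. Its instances are very large and have many contributors per tuple, a limitation we discuss in Section 4.3. The upper bound has an efficient version that adapts to the instance.

**Theorem 2 (Near-Linear Time).** *Let $0<\varepsilon\le1$, $0<\delta\le1/3$ and $\Delta\ge2$. For queries with at most $l$ contributors per tuple, Algorithm 1 is $(\varepsilon,\delta)$-DP and uses $\tilde O(l^2n/\varepsilon^2+d)$ arithmetic operations on $n$ join tuples. If the downward sensitivity $\mathrm{DS}(\mathbf I)$ is at most $\Delta$, then with probability $2/3$ its error is*
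$$O\left(\max\{\mathrm{DS}(\mathbf I),1\}\cdot\frac{\sqrt{ld}\,\bigl(L+\ln\ln(2\Delta)\bigr)}{\varepsilon^{3/2}}\right).$$

Here $\tilde O$ hides factors polylogarithmic in $l,n,\Delta,1/\varepsilon$ and $1/\delta$.

## 2 Background

Section 2.1 recalls differential privacy, Section 2.2 defines the problem, and Section 2.3 reviews earlier solutions. Norms are Euclidean unless marked otherwise.

### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf I)\in O]\le e^\varepsilon\Pr[\mathcal M(\mathbf I')\in O]+\delta$ for all neighbors $\mathbf I,\mathbf I'$ and all events $O$. Iterating this inequality gives the following.

**Lemma 2.1 (Group Privacy).** *If $\mathbf I$ and $\mathbf I'$ are at most $m$ neighbor steps apart, then*
$$\Pr[\mathcal M(\mathbf I')\in O]\ge e^{-m\varepsilon}\Pr[\mathcal M(\mathbf I)\in O]-\delta/\varepsilon .$$

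We also use the Laplace mechanism and basic composition [9]. The other standard tools are stated in Appendix A.

### 2.2 SJA Queries with User-Level DP

As in [7, 14], we work on the join results. An *instance* $\mathbf I$ has a finite set $U$ of users and a finite set of tuples. Tuple $t$ has a nonempty set $U_t\subseteq U$ of *contributors*. It also has a weight vector $w_t\in[0,1]^d$ with one nonzero entry, whose position is the *group* of $t$. The query is $F(\mathbf I)=\sum_tw_t$.

For $Q\subseteq U$, the instance $\mathbf I-Q$ omits the users in $Q$ and all tuples they contribute to. The instances $\mathbf I$ and $\mathbf I-\{u\}$ are *neighbors*. Also allowing a user's records to be replaced, as in [14], affects only constants. The downward sensitivity is
$$\mathrm{DS}(\mathbf I)=\max_{u\in U}\Bigl\|\sum_{t:\,u\in U_t}w_t\Bigr\|,$$
and $\mathbf I$ is *$\tau$-bounded* if $\mathrm{DS}(\mathbf I)\le\tau$. The definition of $\mathrm{Err}(\tau)$ requires accuracy on $\tau$-bounded instances and privacy on all instances. Rescaling weights, and splitting tuples into equal copies if needed, shows that $\mathrm{Err}(\tau)=\tau\,\mathrm{Err}(1)$.

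Call $Q$ *valid* for $\mathbf I$ if $\mathbf I-Q$ is $\tau$-bounded, and call $F(\mathbf I-Q)$ its *answer*.

**Lemma 2.2 (Valid Sets).**

1. *The answers of two valid sets $Q,Q'$ differ by at most $\tau(|Q|+|Q'|)$.*
2. *Let $\mathbf I=\mathbf I'-\{u\}$. If $Q$ is valid for $\mathbf I$, then $Q\cup\{u\}$ is valid for $\mathbf I'$ with the same answer. If $Q$ is valid for $\mathbf I'$, then $Q\setminus\{u\}$ is valid for $\mathbf I$ and the answer moves by at most $\tau$.*

*Proof.* Weights are nonnegative, so deleting a user from a $\tau$-bounded instance keeps it $\tau$-bounded and moves $F$ by at most $\tau$. This gives (2). For (1), compare both answers with $F(\mathbf I-(Q\cup Q'))$. ∎

**Realization in SQL.** Instances with $|U_t|\le l$ arise from a table with $l$ foreign keys into the user table. If a table may reference itself, one fixed schema realizes all instances: `User(id)` and `Post(id, author, parent, grp, weight)`, with the query `SUM(weight) GROUP BY grp`.

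To see this, create a zero-weight post for every nonempty sequence of distinct users. Its author is the last user, and its parent is the post of the preceding prefix, if any. Represent $t$ as a reply, with the same author, to the post that lists $U_t$ in increasing order. Cascading deletion of $u$ then produces exactly the database of $\mathbf I-\{u\}$.

### 2.3 Existing Solutions

**R2T [6].** This mechanism combines the scalar truncation of [12] with a private choice of $\tau$. Truncating each of $d$ coordinates separately gives Euclidean sensitivity $\sqrt d\,\tau$.

**PMSJA [7] and DP-S4S [14].** The QCQP of PMSJA has local sensitivity $O(\tau(E+1))$, where $E$ is the fractional number of truncated users. A private upper bound on $E$ is of order $L/\varepsilon$, so the error is of order $\tau\sqrt d\,L^{3/2}/\varepsilon^2$, apart from the cost of choosing $\tau$. DP-S4S runs the same program on sampled tuples.

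**Extensions for node privacy.** Borgs et al. [2] extend any pure DP mechanism from a subset of inputs to all inputs, which underlies the $d/\varepsilon$ term of Theorem 1. Raskhodnikova and Smith [15] show that extending a vector-valued function can increase its sensitivity by a constant factor. Aden-Ali et al. [1] obtain a constant-factor extension for sums of unit vectors on the edges of bounded-degree graphs. Their noise scales with the degree, which for GROUP BY counts can be $\sqrt d$ times the downward sensitivity.

**Lower bounds.** Known bounds for vector sums [16] use one contributor per tuple. They cannot exceed $\tau\sqrt{dL}/\varepsilon$, the error of clipping followed by Gaussian noise.

## 3 Mechanisms for Vector Queries

Section 3.1 proves the upper bound of Theorem 1, and Section 3.2 proves Theorem 2. Both reduce the local sensitivity from $\tau L/\varepsilon$ to $\tau\sqrt{L/\varepsilon}$ through strong convexity. That strong convexity gives stability is classical [3], and a quadratic penalty was used for node privacy in [15].

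### 3.1 Any Number of Contributors

Take $\tau=1$. For the first term of Theorem 1 we follow [2]. Let
$$s_{\mathbf I}(z)=\min_{Q\text{ valid}}\bigl(|Q|+\|z-F(\mathbf I-Q)\|\bigr),$$
and sample $z$ with density proportional to $e^{-\varepsilon s_{\mathbf I}(z)/2}$. By Lemma 2.2(2), the score has sensitivity $1$, so this is $\varepsilon$-DP. If $\mathbf I$ is $1$-bounded, Lemma 2.2(1) gives $s_{\mathbf I}(z)=\|z-F(\mathbf I)\|$, and the expected error is $2d/\varepsilon$.

For the second term, we release a penalized circumcenter of the valid answers. Let $E(\mathbf I)$ be the smallest size of a valid set, which has sensitivity $1$. For an integer $K\ge1$, let $G(\mathbf I)$ minimize
$$\Psi_{\mathbf I}(c)=\max_{Q\text{ valid}}\Bigl\{\|c-F(\mathbf I-Q)\|^2-4(|Q|+K)^2\Bigr\}.$$

**Lemma 3.1 (Stable Center).** *If $\mathbf I$ is $1$-bounded, then $\|G(\mathbf I)-F(\mathbf I)\|\le2K$. If neighbors $\mathbf I,\mathbf I'$ both have $E<K$, then $\|G(\mathbf I)-G(\mathbf I')\|\le7\sqrt K$.*

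*Proof.* In the first case, $\Psi_{\mathbf I}(F(\mathbf I))<0$ by Lemma 2.2(1). Taking $Q=\varnothing$ gives $\|G(\mathbf I)-F(\mathbf I)\|^2-4K^2<0$.

In the second case, Lemma 2.2(2) gives a point $p$ that, in both instances, is the answer of a valid set of size at most $K$. Every valid $Q$ has its answer within $s:=|Q|+K$ of $p$. So both functions are negative at $p$, and both are at least $\|c-p\|^2-16K^2$ everywhere. Both minimizers therefore lie in the ball $\|c-p\|\le4K$.

For $c$ in this ball, a maximizing $Q$ satisfies $(4K+s)^2-4s^2\ge-16K^2$. Hence $s\le5K$, and its answer is within $9K$ of $c$. Transfer $Q$ to the other instance by Lemma 2.2(2). Either the squared distance drops by at most $18K$ and the penalty does not grow, or the distance is unchanged and the penalty grows by $8s+4\le44K$. Thus $|\Psi_{\mathbf I}-\Psi_{\mathbf I'}|\le44K$ on the ball.

Each function is $\|c\|^2$ plus a convex function, so
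$$\Psi_{\mathbf I}(G(\mathbf I'))-\Psi_{\mathbf I}(G(\mathbf I))\ge\|G(\mathbf I)-G(\mathbf I')\|^2 .$$
Adding the symmetric inequality gives $2\|G(\mathbf I)-G(\mathbf I')\|^2\le88K$. ∎

We now apply propose-test-release [8] with $K=\lceil(2L+4)/\varepsilon\rceil+1$. If $E(\mathbf I)+\mathrm{Lap}(2/\varepsilon)\le4/\varepsilon$, release $G(\mathbf I)$ with Gaussian noise for sensitivity $7\sqrt K$ and budget $(\varepsilon/2,\delta)$. Otherwise release $0$.

If both neighbors have $E<K$, privacy follows by composition. If not, both have $E\ge K-1$, and each passes the test with probability at most $\delta/2$. A $1$-bounded instance passes with probability above $0.9$, and then has expected error
$$O(K+\sqrt{KdL}/\varepsilon)=O(\sqrt d\,L/\varepsilon^{3/2}).$$
Markov's inequality completes the upper bound of Theorem 1.

### 3.2 Strongly Convex Truncation

Now assume $|U_t|\le l$. A vector $x\in[0,1]^U$ deletes users fractionally. Write $x(t)=\sum_{u\in U_t}x_u$, and for a parameter $r$ define
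$$a_u(x,s)=\sum_{t:\,u\in U_t}w_t\,(1-s-x(t))_+,\qquad g(x)=\min\{s\ge0:\|a_u(x,s)\|\le\tau\text{ for all }u\},$$
$$\Phi_{\mathbf I}(x)=\sum_u(x_u+x_u^2)+4r\,g(x).$$

**Lemma 3.2 (Fast Minimization).** *The function $g$ is convex. A point $\hat x$ with $\Phi_{\mathbf I}(\hat x)\le\min\Phi_{\mathbf I}+1$ can be found deterministically in $\tilde O(l^2r^2n)$ operations.*

The proof, in Appendix B.1, uses $\tilde O(lr^2)$ subgradient steps of one pass each. For any $x$, put $\tilde x_u=2(x_u-\frac1{4l})_+$ and $z_t(x)=(1-\tilde x(t))_+$. Define
$$V_\tau(\mathbf I)=\Phi_{\mathbf I}(\hat x),\qquad \bar F_\tau(\mathbf I)=\sum_tw_t\,z_t(\hat x)^2 .$$

**Lemma 3.3 (Stable Truncation).**

1. *$V_\tau$ has sensitivity at most $3$, and $V_\tau\le1$ on $\tau$-bounded instances.*
2. *$\|\bar F_\tau(\mathbf I)-F(\mathbf I)\|\le4\,\mathrm{DS}(\mathbf I)\,V_\tau(\mathbf I)$.*
3. *If neighbors $\mathbf I,\mathbf I'$ both have $V_\tau\le r-2$, then $\|\bar F_\tau(\mathbf I)-\bar F_\tau(\mathbf I')\|\le68\,\tau\sqrt{lr}$.*

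*Proof.* Let $\mathbf I=\mathbf I'-\{v\}$. Restricting a point from $\mathbf I'$ to $\mathbf I$ cannot increase $\Phi$. Extending a point by $x_v=1$ increases $\Phi$ by exactly $2$. So
$$\min\Phi_{\mathbf I}\le\min\Phi_{\mathbf I'}\le\min\Phi_{\mathbf I}+2 .$$
Also, $\Phi(0)=0$ on $\tau$-bounded instances. This proves (1). Part (2) follows by summing $1-z_t(\hat x)^2\le4\hat x(t)$ against the nonnegative vectors $w_t$.

For (3), let $x$ be $\hat x(\mathbf I)$ extended by $x_v=1$, and let $x'=\hat x(\mathbf I')$. Every tuple of $v$ has $z_t(x)=0$, so both truncated answers can be evaluated on $\mathbf I'$. The two points exceed $\min\Phi_{\mathbf I'}$ by at most $3$ and $1$. Strong convexity gives $\|x-x'\|\le\sqrt3+1<3$. Both points have objective at most $r$, so each has at most $4lr$ coordinates above $1/(4l)$. Consequently,
$$\|\tilde x-\tilde x'\|_1\le6\sqrt{8lr}.$$

Both points also have $g\le1/4$. Since $\tilde x(t)\ge2x(t)-1/2$, we have $z_t(x)\le2(3/4-x(t))_+$. Hence $\|\sum_{t:u\in U_t}w_tz_t(x)\|\le2\tau$ for every $u$, and likewise for $x'$. Finally,
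$$|z_t(x)^2-z_t(x')^2|\le\bigl(z_t(x)+z_t(x')\bigr)\sum_{u\in U_t}|\tilde x_u-\tilde x'_u| .$$
Multiplying by $w_t$ and summing bounds the difference by $4\tau\|\tilde x-\tilde x'\|_1\le68\tau\sqrt{lr}$. ∎

> **Algorithm 1: Strongly convex truncation for vector SJA**
>
> 1. Set $m=\lceil\log_2\Delta\rceil+2$, $\ r=\lceil(192/\varepsilon)\ln(2m/\delta)\rceil$, and $\theta=r/2+\mathrm{Lap}(12/\varepsilon)$.
> 2. Among $\tau=1,2,4,\dots,2^{m-2}$, select the first with $V_\tau(\mathbf I)+\mathrm{Lap}(24/\varepsilon)\le\theta$. If there is none, return $0$.
> 3. Return $\bar F_\tau(\mathbf I)$ with Gaussian noise for sensitivity $68\tau\sqrt{lr}$ and budget $(\varepsilon/2,\delta/2)$.

*Proof of Theorem 2.* As in PMSJA, the selection uses the sparse vector technique, and it is $\varepsilon/2$-DP by Lemma A.2. Except with probability $\delta/2$, all of the at most $m$ Laplace variables have magnitude at most $r/8$. The selected threshold then has $V_\tau(\mathbf I)\le3r/4$.

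For every such threshold, a neighbor has $V_\tau\le3r/4+3\le r-2$. By Lemma 3.3(3), the two outputs of Line 3 are then $(\varepsilon/2,\delta/2)$-indistinguishable. Summing over the outcomes of Line 2, and adding the exceptional probability, proves $(\varepsilon,\delta)$-DP.

On the same event, the search stops no later than the first $\tau\ge\mathrm{DS}(\mathbf I)$. The bias is $O(r\,\mathrm{DS}(\mathbf I))$, and the noise has norm $O(\tau\sqrt{lrdL}/\varepsilon)$ with probability $5/6$. Substituting $r$ gives the error bound. Lemma 3.2 gives the running time. ∎

**Comparison with PMSJA.** For fixed $l$, Algorithm 1 improves the error bound by a factor of $\sqrt{L/\varepsilon}$ and removes the QCQP. We have not optimized its constants or evaluated it experimentally.

## 4 A Matching Lower Bound

Throughout, $\delta_0$ is sufficiently small. We assume $d\ge4L$, since a standard packing argument handles smaller $d$ (Appendix B.3). Set
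$$R=\Bigl\lfloor\frac{L}{16\varepsilon}\Bigr\rfloor,\quad D=\Bigl\lceil\frac d{\delta^2}\Bigr\rceil,\quad H=\Bigl\lceil\frac{2d}\delta\Bigr\rceil,\quad\Lambda^2=4R\,(d+R\ln D+L+2).$$
Because $R\ln d\le d+R\ln R$ and $\ln R=O(L)$,
$$\Lambda^2=O\bigl(R(d+RL)\bigr).\tag{1}$$

We construct a random walk on instances. Each instance is $R$ deletions away from a $2\Lambda$-bounded one, so group privacy forces the mechanism to track the bounded instance's answer with non-negligible probability. A step changes only two users, yet moves that answer by $R\sqrt d$ in a random direction. For large $d$, the mechanism must therefore hide a shift of order $\sqrt R$ times the downward sensitivity. Placing the constrained points at a distance from an underlying graph is an idea from lower bounds for Lipschitz extension [11, 13].

**Challenges.** We cannot assign answers freely, because they must be sums of nonnegative tuples that persist between neighbors. Moreover, the walk must be finite and reversible, and every user must have a small contribution in every bounded instance, including those far along the walk. Section 4.1 builds the walk, Section 4.2 turns it into databases, and Section 4.3 derives the error bound.

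### 4.1 A Random Walk on Stacks

For a large integer $k$, a *name* is a $k$-element subset of $[N]$, where $N=\lceil k^{3/2}\rceil$. A *configuration* consists of $d$ stacks of names, each of height at most $H$, in which all names are pairwise disjoint. Its *items* are the pairs $(j,X)$ with $X$ in stack $j$.

A random configuration has independent uniform heights in $\{0,\dots,H\}$, and uniformly random names given the heights. One *step* draws a uniform $s\in\{\pm1\}^d$ and then does the following.

1. It pops every nonempty stack $j$ with $s_j=-1$.
2. For each stack $j$ with $s_j=+1$ and height below $H$, in turn, it pushes a uniformly random name disjoint from all names currently in the stacks.

A random configuration and its successor are exchangeable. Indeed, the transition matrix of the heights is symmetric. Given both height vectors, the two configurations are independent uniform extensions of a uniform configuration with the coordinatewise minimum heights.

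Label the infinite $D$-regular tree by placing a random configuration at a root $o$ and taking an independent step along each edge away from $o$. By exchangeability, the law of the labeling does not depend on the root. The *view* at a vertex is its labeled ball of radius $R$, up to isomorphisms fixing the center. There are finitely many views. Let $h(y)\in\mathbb Z^d$ be the height vector at the center of view $y$.

The *count vector* of a set of items records how many belong to each stack. Call $y$ *nice* if the following holds for **every** configuration $c$:

> The items of $c$ that occur in $y$, but not at its center, have a count vector of norm at most $\Lambda$.

**Lemma 4.1 (Nice Views).** *For sufficiently large $k$, the view at $o$ is nice with probability at least $1-\delta$.*

The proof is in Appendix B.2. The idea is that random names intersect unless the process forces them to be disjoint. So the items of $c$ that occur in the view all occur together at one vertex. Their count is then bounded by the fluctuation of a single $R$-step walk.

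### 4.2 From Views to Databases

A *link* is an unordered pair of nice views, possibly equal, that occur at adjacent vertices with positive probability. For an item $\iota$ and $0\le i<R$, a view *sees* $(\iota,i)$ if $\iota$ occurs within distance $i$ of its center.

Let $y$ be a nice view, and let $b$ assign a bit $b_e$ to every link $e$. The instance $\mathbf B(y,b)$ has the following users:

- an *owner* for every possible pair $(\iota,i)$;
- a *guard* $(y',i)$ for every nice view $y'$ and $0\le i<R$;
- a *switch* $(e,b_e)$ for every link $e$.

It has one tuple for each pair $(\iota,i)$ that $y$ sees. This tuple has weight $1$, and its group is the stack of $\iota$. Its contributors are:

- the owner of $(\iota,i)$;
- every guard $(y',i)$ such that $y'$ sees $(\iota,i)$ but $\iota$ is not at the center of $y'$;
- every switch $(e,b_e)$ such that one end of $e$ sees $(\iota,i)$ and the other does not.

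Let $\mathbf A(y,b)$ be obtained from $\mathbf B(y,b)$ by deleting the $R$ guards $(y,0),\dots,(y,R-1)$.

**Lemma 4.2 (Hard Instances).**

1. *$F(\mathbf A(y,b))=R\,h(y)$.*
2. *$\mathbf A(y,b)$ is $2\Lambda$-bounded.*
3. *If $e=\{y,y'\}$ is a link and $b'$ is $b$ with bit $e$ flipped, then $\mathbf B(y,b)$ and $\mathbf B(y',b')$ have a common neighbor.*

*Proof.* (1) The surviving tuples are exactly the pairs $(\iota,i)$ with $\iota$ at the center of $y$. There are $R$ for each such item.

(2) Let $c$ be the configuration at the center of $y$. An owner has at most one tuple. A guard $(y',i)$ has at most one tuple per item, and only for items of $c$ that occur in $y'$ but not at its center. Since $y'$ is nice, its contribution has norm at most $\Lambda$.

For the switch of a link $\{y_1,y_2\}$, fix a labeling that realizes these views at adjacent vertices $o_1,o_2$. Suppose $y_1$ sees $(\iota,i)$ and $y_2$ does not. Let $m_1,m_2$ be the distances from $o_1,o_2$ to the nearest occurrence of $\iota$. Then
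$$m_1\le i<m_2\le m_1+1 .$$
So $i=m_1$ is determined by $\iota$. Also $1\le m_2\le R$, so $\iota$ occurs in $y_2$ but not at its center. As $y_2$ is nice, the surviving tuples of this kind contribute norm at most $\Lambda$. The symmetric case adds at most $\Lambda$.

(3) Delete the switch of $e$ from each instance. The remaining users are the same. In both instances, the remaining tuples are the pairs seen by both $y$ and $y'$, and they have the same contributors. ∎

### 4.3 Error Analysis

Let $\mathcal M$ be $(\varepsilon,\delta)$-DP, with error at most $\alpha$ with probability $2/3$ on every $2\Lambda$-bounded instance. For nice $y$, let $P_y$ be the law of $\mathcal M(\mathbf B(y,b))/R$ with $b$ uniform. For other $y$, let $P_y$ be the point mass at $0$.

Let $y$ be the view at $o$, and $y'$ the view at a uniformly random neighbor of $o$. Draw $Z\sim P_y$ using fresh randomness, and put
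$$\xi=Z-h(y),\qquad v=h(y')-h(y).$$
Let $s$ be uniform on $\{\pm1\}^d$ and independent of everything else.

**Lemma 4.3 (The Error Must Hide a Step).**

1. *$\Pr[\|\xi\|\le\alpha/R]\ge\delta^{1/16}/2$.*
2. *For every measurable $S$, $\ \Pr[(\xi,v)\in S]\le e^{2\varepsilon}\Pr[(\xi-v,-v)\in S]+6\delta$.*
3. *If every section $\{\sigma\in\{\pm1\}^d:(x,\sigma)\in S\}$ is cut out by a halfspace, then $|\Pr[(\xi,v)\in S]-\Pr[(\xi,s)\in S]|=O(\delta)$.*

*Proof.* (1) By Lemmas 2.1, 4.1 and 4.2, the probability is at least $(1-\delta)(\frac23e^{-R\varepsilon}-\delta/\varepsilon)$. Now use $e^{-R\varepsilon}\ge\delta^{1/16}$ and $\delta/\varepsilon\le\delta^{3/4}$.

(2) Both views are nice except with probability $2\delta$. In that case, Lemma 4.2(3), averaged over $b$, gives $P_y(O)\le e^{2\varepsilon}P_{y'}(O)+4\delta$ for every event $O$. Apply this to $O=\{z:(z-h(y),v)\in S\}$ and average over $(y,y')$. This pair is exchangeable. Swapping $y$ and $y'$ on the right-hand side turns the event into $(\xi-v,-v)\in S$.

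(3) Except with probability $2d/(H+1)\le\delta$, no stack at $o$ is empty or full. Condition on such a labeling. Then $v$ is independent of $\xi$ and uniform among the $D$ sign vectors drawn at $o$. The difference is therefore at most $\delta$ plus the expected maximum discrepancy of $D$ independent uniform sign vectors over halfspaces. By Lemma A.4, this expectation is $O(\sqrt{d/D})=O(\delta)$. ∎

The next lemma uses an exponential test function. Its Gaussian factor lets us use the small probability in part (1), and its linear tilt yields the factor $\sqrt L$.

**Lemma 4.4.** *$\alpha/R=\Omega(d\sqrt L/\varepsilon)$.*

*Proof.* Let $\lambda=6\varepsilon/d$ and $\gamma=9\lambda^2$. Since $d\ge4L$ is large, $\gamma\le\lambda$. Define
$$T(x,\sigma)=\exp\bigl(-\gamma\|x\|^2+\lambda(d/2-\langle x,\sigma\rangle)\bigr),\qquad T'(x,\sigma)=T(x-\sigma,-\sigma).$$
For $\sigma\in\{\pm1\}^d$, expanding the square gives
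$$T'(x,\sigma)=\exp\bigl(-\gamma\|x\|^2-(\lambda+2\gamma)(d/2-\langle x,\sigma\rangle)\bigr).$$
The superlevel sets of both functions thus satisfy the hypothesis of Lemma 4.3(3). Write $T,T'$ for their values at $(\xi,s)$. Parts (2) and (3) give $\Pr[T>t]\le e^{2\varepsilon}\Pr[T'>t]+O(\delta)$ for all $t$. Integrating over $0\le t\le\delta^{-1/2}$ and bounding the remaining tail by the second moment,
$$\mathbb ET\le e^{2\varepsilon}\,\mathbb ET'+O(\sqrt\delta)+\sqrt\delta\,\mathbb ET^2.\tag{2}$$

Fix $\xi$ and average over $s$:
$$\mathbb E_sT=e^{-\gamma\|\xi\|^2+\lambda d/2}\prod_j\cosh(\lambda\xi_j),$$
$$\mathbb E_sT'=e^{-\gamma\|\xi\|^2-(\lambda+2\gamma)d/2}\prod_j\cosh\bigl((\lambda+2\gamma)\xi_j\bigr).$$
For $0\le A\le B$, the bound $|\tanh x|\le|x|$ implies $\cosh(Bx)/\cosh(Ax)\le e^{(B^2-A^2)x^2/2}$. We use this three times.

- If $\gamma\|\xi\|^2\le d/4$, then $\mathbb E_sT'/\mathbb E_sT\le e^{-(\lambda+\gamma)(d-2\gamma\|\xi\|^2)}\le e^{-\lambda d/2}=e^{-3\varepsilon}$.
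- If $\gamma\|\xi\|^2>d/4$, then $(\lambda+2\gamma)^2\le\gamma$ gives $\mathbb E_sT'\le e^{-\gamma\|\xi\|^2/2}\le e^{-d/8}\le\sqrt\delta$.
- In all cases, $\mathbb E_sT^2\le e^{\lambda d-2(\gamma-\lambda^2)\|\xi\|^2}\le e^6$.

Substituting into (2) gives $(1-e^{-\varepsilon})\,\mathbb ET=O(\sqrt\delta)$. As $\varepsilon\ge\delta^{1/4}$, we obtain $\mathbb ET=O(\delta^{1/4})$.

On the other hand, Lemma 4.3(1) gives $\mathbb ET\ge\frac12\delta^{1/16}e^{-\gamma(\alpha/R)^2}$. Hence
$$\gamma(\alpha/R)^2\ge\tfrac3{16}L-O(1)\ge L/8 .$$
The claim follows from $\sqrt\gamma=18\varepsilon/d$. ∎

*Proof of the lower bound in Theorem 1.* By Lemma 4.4 and (1),
$$\frac{\alpha}{2\Lambda}=\Omega\left(\frac{d\sqrt L}{\varepsilon}\sqrt{\frac{R}{d+RL}}\right)=\Omega\left(\min\left\{\frac{\sqrt{dLR}}\varepsilon,\ \frac d\varepsilon\right\}\right).$$
Substitute $R=\Theta(L/\varepsilon)$ and rescale $2\Lambda$ to $\tau$. ∎

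**Corollary 4.5 (No Vector Analogue of Scalar Truncation).** *Suppose a map on all instances equals $F$ on $\tau$-bounded instances and has global Euclidean sensitivity $\kappa\tau$. Then $\kappa=\Omega(\sqrt{d/\log(2d)})$.*

*Proof.* Take $\varepsilon=1/d$ and $\delta=\delta_0/d^4$, so that $L=O(\log(2d))$. Adding Gaussian noise to the map gives error $O(\kappa\tau\sqrt{dL}/\varepsilon)$, while Theorem 1 requires $\Omega(\tau d/\varepsilon)$. ∎

Truncating each coordinate separately, for which $\kappa=\sqrt d$, is therefore optimal up to a factor of $O(\sqrt{\log(2d)})$.

**Discussion.** The hard instances use finitely many users, so the lower bound holds for all $l\ge l_0(d,\varepsilon,\delta)$. However, the number of users is at least doubly exponential in $L/\varepsilon$, and in particular it exceeds $1/\delta$. Theorem 1 settles guarantees that are uniform in $l$ and in the database size, as the guarantee of PMSJA is. It does not exclude a better exponent for fixed $l\ge2$, or at the price of factors logarithmic in the database size.

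## 5 Conclusion

We have determined the optimal error of vector SJA queries in the general user-level model, up to a constant factor. In high dimensions, sharing tuples multiplies the error of the Gaussian mechanism by $\Theta(\sqrt{\log(1/\delta)/\varepsilon})$. The high global sensitivity that PMSJA and DP-S4S work around is unavoidable in this model, but their local sensitivity bound can be reduced to its square root. For fixed $l$, this takes near-linear time. The main open question is the optimal exponent of $1/\varepsilon$ for fixed $l\ge2$ and large $d$, which now lies between $1$ and $3/2$.

## A Useful Lemmas

**Lemma A.1 (Gaussian Mechanism [9]).** *Let $\varepsilon,\delta\in(0,1)$ and $\|p-p'\|\le\eta$. If $\sigma>\eta\sqrt{2\ln(1.25/\delta)}/\varepsilon$, then $\mathcal N(p,\sigma^2I_d)$ and $\mathcal N(p',\sigma^2I_d)$ are $(\varepsilon,\delta)$-indistinguishable.*

**Lemma A.2 (Sparse Vector Technique [9]).** *Given queries of sensitivity $\eta$, add $\mathrm{Lap}(2\eta/\varepsilon)$ to a fixed threshold and independent $\mathrm{Lap}(4\eta/\varepsilon)$ noise to each query. Reporting the index of the first noisy query below the noisy threshold, or that there is none, is $\varepsilon$-DP.*

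**Lemma A.3 (Maximal Hoeffding Inequality [4]).** *Let $W$ be the largest partial sum, including the empty sum, of at most $R$ independent uniform signs. Then $\Pr[W\ge x]\le e^{-x^2/(2R)}$ for $x\ge0$. Integrating gives $\mathbb Ee^{W^2/(4R)}\le2$.*

**Lemma A.4 (Uniform Convergence for Halfspaces [5]).** *If $\hat\mu$ is the empirical measure of $D$ independent samples from a distribution $\mu$ on $\mathbb R^d$, then $\mathbb E\sup_C|\hat\mu(C)-\mu(C)|=O(\sqrt{d/D})$, where $C$ ranges over halfspaces.*

## B Proofs

### B.1 Proof for Lemma 3.2

*Evaluating $g$.* Sort the values $1-x(t)$. Between consecutive values, $\|a_u(x,s)\|^2$ is quadratic in $s$. Passing the value of one tuple changes the formula for one entry of $a_u$, for at most $l$ users. One sweep therefore finds each user's least feasible $s$, and hence $g(x)$, in $\tilde O(ln)$ operations, counting square roots as operations.

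*Subgradients.* If $g(x)=0$, then $0$ is a subgradient. Otherwise, at $s=g(x)$ some user $u$ has $\|a_u(x,s)\|=\tau$. Put $\omega_t=\langle w_t,a_u(x,s)\rangle/\tau\ge0$ for the tuples of $u$ with $1-s-x(t)>0$, and $\omega_t=0$ for all other tuples. For every $x'$, Cauchy–Schwarz gives
$$\sum_t\omega_t\bigl(1-g(x')-x'(t)\bigr)\le\tau,$$
with equality at $x'=x$. Subtracting shows that $-\sum_t\omega_t\mathbf 1_{U_t}/\sum_t\omega_t$ is a subgradient at $x$. Its norm is at most $\sqrt l$. Since $g$ has a subgradient everywhere, it is convex.

*Minimization.* We use dual averaging [17]. Let $\psi(x)=\sum_u(x_u+x_u^2)$, $\Gamma=4r\sqrt l$ and $x^1=0$. Let $p^i$ be the above subgradient of $4rg$ at $x^i$, and let $\bar p^i$ be the average of $p^1,\dots,p^i$, with $\bar p^0=0$. Let $x^{i+1}$ minimize $\psi(x)+\langle\bar p^i,x\rangle$ over $[0,1]^U$. Explicitly, $x^{i+1}_u$ is $(-\bar p^i_u-1)/2$ clipped to $[0,1]$, so $\|x^{i+1}-x^i\|\le\Gamma/i$. Users without tuples stay at $0$ and need no work.

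Induction on $M$ gives
$$\sum_{i\le M}\bigl(\psi(x^{i+1})+\langle p^i,x^{i+1}\rangle\bigr)\le\min_x\sum_{i\le M}\bigl(\psi(x)+\langle p^i,x\rangle\bigr).$$
Since $\psi(x^1)=0\le\psi(x^{M+1})$, replacing $x^{i+1}$ by $x^i$ on the left adds at most $\Gamma^2(1+\ln M)$. The subgradient inequality then yields
$$\sum_{i\le M}\bigl(\Phi_{\mathbf I}(x^i)-\min\Phi_{\mathbf I}\bigr)\le\Gamma^2(1+\ln M).$$
The average iterate is within $1$ of optimal after $M=O(\Gamma^2\log\Gamma)$ steps. ∎

### B.2 Proof for Lemma 4.1

Generate the ball in breadth-first order, pushing the names at the root one at a time. The ball has at most $2D^R$ vertices, and the number of generated names is at most some $M$ that does not depend on $k$. We claim that, with probability tending to $1$ as $k\to\infty$:

> (∗) No name is generated twice. Each new name intersects every earlier name that is not in the current stacks when it is pushed.

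A new name is a uniform $k$-subset of a set of at least $N-Mk$ elements. Its expected intersection with an earlier name is at most $k^2/(N-Mk)=O(\sqrt k)$. By Markov's inequality and a union bound, all pairwise intersections have size at most $k/(2M)$ with probability tending to $1$. In particular, the names are distinct.

As long as this bound holds for the names generated so far, an earlier name outside the current stacks has at least $k/2$ available elements. The new name misses all of them with probability at most $(1-k/(2N))^k$, which tends to $0$. Another union bound proves the claim. Fix $k$ so that (∗) fails with probability at most $\delta/2$.

For a vertex $p$ of the ball, let $W_j(p)$ be the largest suffix sum, including the empty one, of the signs drawn for stack $j$ along the path from $o$ to $p$. These variables are independent over $j$. By Lemma A.3 and Markov's inequality,
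$$\Pr\Bigl[\exists p:\ \sum_jW_j(p)^2>\Lambda^2\Bigr]\le2D^R\,2^d\,e^{-\Lambda^2/(4R)}\le\delta/2 .$$

Suppose neither failure occurs, and let $c$ be any configuration. Consider its items that occur in the view but not at $o$, and assume there is at least one. Their names are pairwise disjoint. Let the last of them to be generated be pushed at vertex $p$. By (∗), all the others were in the stacks at that moment. Pops precede pushes, so all these items occur at $p$.

None of them occurs at $o$. So those in stack $j$ lie above the lowest height of that stack along the path from $o$ to $p$. After the last visit to this height, no pop meets an empty stack, and the net rise is at most $W_j(p)$. The count vector is therefore dominated by $(W_j(p))_j$ and has norm at most $\Lambda$. ∎

### B.3 Proof of the Lower Bound for $d<4L$

It suffices to show $\mathrm{Err}(1)=\Omega(d/\varepsilon)$, which we do by packing [10]. By comparing volumes, the nonnegative part of the unit ball contains at least $100^d$ points at pairwise distance greater than $1/200$. For each such point $p$, form an instance with $m=\lceil d/(100\varepsilon)\rceil$ users, each of whom contributes $p$ through unshared tuples. This instance is $1$-bounded, has answer $mp$, and is $m$ steps from the empty instance.

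Suppose the error is at most $m/400$ with probability $2/3$. The balls of this radius around the answers are disjoint. By Lemma 2.1, the output on the empty instance lies in each of them with probability at least
$$\tfrac23e^{-1-d/100}-\delta^{3/4}\ge\tfrac15e^{-d/100},$$
where we used $e^{-d/100}\ge\delta^{1/25}$. These probabilities sum to more than $1$, a contradiction. ∎
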